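\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\Ka}{\mathcal K^{\mathrm{add}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{On the Minimax Rate of Wide Kolmogorov--Arnold Networks\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression over two-layer Kolmogorov--Arnold networks (KANs) with a fixed number of units is possible
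at a univariate rate. We determine what replaces this rate when the width is unrestricted, at every
depth. Suppose that the $C^r$ norms of the edges entering each node have a bounded sum, with $r\ge1$.
On $[0,1]^d$, $d\ge2$, the minimax squared risk at depth $L$ has exact order $n^{-2/(2+p_L)}$, where
$p_L$ is the continued fraction
\[
p_1=\frac1r,\qquad p_{L+1}=\frac{2d}{2r+d-\max\{1,p_L\}}.
\]
There is no logarithmic factor, least squares attains the rate, and multiplicative nodes do not change
it. If $r\ge(d+1)/2$, all depths $L\ge2$ share one rate. Otherwise every layer slows the rate by a
power of $n$, and every two consecutive depths are separated: no amount of width replaces a layer at
bounded norm. For Lipschitz edges on the square the rate is $n^{-(L+1)/(2L+1)}$. For two layers we also
find the minimax risk jointly in $n$ and the number of units. The upper bound follows the Gaussian
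complexity of the high frequencies through the network. The lower bound uses each layer to copy the
previous one into many frequency bands.
\end{abstract}

\section{Introduction}

The rate at which a regression function on $[0,1]^d$ can be learned depends on the structure assumed.
Smoothness $r$ alone gives the squared risk $n^{-2r/(2r+d)}$ \citep{stone82}. A composition of a fixed
number of low-dimensional functions gives an exponent that does not involve $d$ \citep{hm07,sh20,kl21}.
A third kind of assumption, going back to \citet{barron94}, leaves the width of a network free and
bounds a norm. For one hidden layer of ReLU type the optimal exponents are known
\citep{sx24,pn23,yz23}. For deeper networks the standard bounds have order $n^{-1/2}$
\citep{bk18,grs18,ew20}, an exponent that reflects neither depth nor smoothness.

Kolmogorov--Arnold networks \citep{kan24} place a learned univariate function on every edge.
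\citet{lcl25} proved that spline least squares attains $(\log n/n)^{2r/(2r+1)}$ over two-layer KANs
with $Q$ additive or multiplicative units, and that this is optimal up to the logarithm. They stress
that the dimension disappears because $Q$ is fixed, and they name deeper compositions as a next step.
We ask how much of the statistical advantage of a KAN survives when both restrictions are removed.
Counting edges cannot answer this, since the number of edges is unbounded. The answer turns out to
depend on the depth through an explicit recursion.

\paragraph{Contributions.}
\begin{itemize}
\item We find the metric entropy and the minimax risk of norm-bounded KANs of unrestricted width, up
to constants, for all depths $L\ge2$, dimensions $d\ge2$ and real $r\ge1$ (Theorem~\ref{thm:depth}).
The rate is always polynomially faster than $n^{-1/2}$. It depends on $L$ exactly when $r<(d+1)/2$.
\item We find how the univariate rate is lost as the width grows. For two layers the minimax risk is
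of order $Q^{(2r-1)/(2r+1)}n^{-2r/(2r+1)}$ until $Q$ reaches $n^{(d-1)/(2r+2d-1)}$, and its order does
not change afterwards (Theorem~\ref{thm:width}).
\item For $r<(d+1)/2$ we separate depth $L+1$ from depth $L$ for every $L$. The dimension is fixed,
the targets are uniformly smooth, and the shallower network may be arbitrarily wide
(Corollary~\ref{cor:sep}).
\item For small norm budgets we let the depth be unrestricted too. The exponent is then the fixed
point of the recursion, which can be irrational for integer $r$ (Corollary~\ref{cor:inf}).
\end{itemize}

\paragraph{Relation to prior rate results.}
The closest results concern shallow ridge networks. \citet{sx24} showed that the variation ball of
$\mathrm{ReLU}^k$ networks has entropy exponent $2d/(d+2k+1)$, and \citet{pn23} and \citet{yz23}
obtained the associated regression rates. This is our $p_2$ with $r=k+1$. Our two-layer lower bound
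uses nearly orthogonal ridge functions, as do those of \citet{mak96} and \citet{sx24}. Their upper
bounds concern finite-dimensional families of units, whereas KAN units form an infinite-dimensional
family. For families of that size, the general convex hull theorem gives only entropy $\epsilon^{-2}$
up to logarithms \citep{ckp99}. For KANs, \citet{zz25} prove norm-based generalization bounds of order
$n^{-1/2}$ up to logarithms, and \citet{ni26} study worst-case approximation on smoothness classes.
\citet{huang26} use norm-constrained networks to estimate sparse compositional targets. We know of no
earlier matching bounds, in fixed dimension, for a norm ball of networks of unrestricted width and
depth at least three.

Our upper bound combines two existing devices: the uniform Gaussian complexity of \citet{gz91}, and
the telescoping of a composition over frequencies from paradifferential calculus
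\citep{bony81,meyer81}. The new steps are a composition estimate for that complexity
(Lemma~\ref{lem:layer}) and a construction showing that it is sharp at every depth
(Lemma~\ref{lem:mod}).

\section{Setup}

The data are
\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\in[0,1]^d,\qquad i=1,\dots,n,
\]
with $d\ge2$. The norm of $L^2(P_X)$ is $\|\cdot\|$, and $\|\cdot\|_s$ is the Lebesgue $L^s$ norm on
the cube. Fix a real $r\ge1$ and let $\ell=\lceil r\rceil-1$. For $g:\R\to\R$ put
\[
\|g\|_{C^r}=\max\Big\{\|g\|_\infty,\dots,\|g^{(\ell)}\|_\infty,\
\sup_{u\ne v}\frac{|g^{(\ell)}(u)-g^{(\ell)}(v)|}{|u-v|^{r-\ell}}\Big\},
\]
and similarly in several variables. For integer $r$ this is the $W^{r,\infty}$ norm, so $r=1$ means
bounded and Lipschitz.

Fix a \emph{budget} $B>0$. The class $\K_1$ consists of the functions
\[
\sum_{j=1}^d\psi_j(x_j)\quad\text{and}\quad\prod_{j=1}^d\psi_j(x_j),\qquad\|\psi_j\|_{C^r}\le B.
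\]
The class $\K_{L+1}$ consists of the additive and multiplicative nodes
\begin{equation}\label{eq:node}
\sum_{i=1}^{Q}g_i(z_i(x))\ \text{ with }\sum_{i=1}^Q\|g_i\|_{C^r}\le B,
\qquad
\prod_{i=1}^{d}g_i(z_i(x))\ \text{ with }\max_i\|g_i\|_{C^r}\le B,
\end{equation}
where $z_i\in\K_L$ and \emph{$Q$ is arbitrary}. Nodes may be shared, so fully connected layers are
included. We write $\Ka_L$ if all nodes are additive, and $\K_L(B)$ to display the budget. We write
$\K_{L,Q}$ and $\Ka_{L,Q}$ if every additive node above the first layer has at most $Q$ incoming edges.

With an additive output node, $\K_{2,Q}$ has the form studied by \citet{lcl25}. There are two
differences. We measure the inner functions in a H\"older norm, where they use an $L^2$-Sobolev norm.
We also bound the sum of the outer norms, which matters only when $Q$ grows (Remark~\ref{rem:budget}).

\subsection{Assumptions}

\begin{assumption}[Design]\label{as:design}
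The law $P_X$ has a Lebesgue density between two positive constants.
\end{assumption}

\begin{assumption}[Sampling and noise]\label{as:noise}
The pairs $(X_i,\varepsilon_i)$ are independent and identically distributed, and
$\E[e^{t\varepsilon_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma>0$.
\end{assumption}

Assumption~\ref{as:design} is used only for lower bounds. The minimax risk
\[
R_n(\cF)=\inf_{\tilde f}\sup_{f_0\in\cF}\E\|\tilde f-f_0\|^2
\]
refers to $\mathcal N(0,\sigma^2)$ errors independent of the design. The covering number
$N(\epsilon,\cF,P)$ is the least number of sets of $L^2(P)$-diameter at most $\epsilon$ that cover
$\cF$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $d,r,L,B,\sigma$ and the
density bounds. They never depend on $n$, $\epsilon$ or the width.

\paragraph{The estimator.}
The least-squares estimator $\hat f_n$ over $\cF$ is any measurable choice of $f\in\cF$ for which
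$n^{-1}\sum_i(Y_i-f(X_i))^2$ is within $1/n$ of its infimum over $\cF$. Spline edges can be used
without loss (Remark~\ref{rem:spline}). We do not address the cost of computing $\hat f_n$.

\section{Main Results}

Define
\begin{equation}\label{eq:rec}
p_1=\frac1r,\qquad p_{L+1}=\Phi(p_L),\qquad \Phi(p)=\frac{2d}{2r+d-\max\{1,p\}}.
\end{equation}
The map $\Phi$ is nondecreasing and sends $[0,2)$ into itself. Also $p_2>p_1$, because
$(2r-1)(d-1)>0$. Hence $p_1<p_2\le p_3\le\dots<2$. Proofs are in Appendix~\ref{app:proofs}, and the
standard tools they use are stated in Appendix~\ref{app:background}.

\begin{theorem}[Unrestricted width]\label{thm:depth}
Let Assumptions~\ref{as:design}--\ref{as:noise} hold, let $L\ge2$, and let $\cF$ be $\K_L$ or $\Ka_L$.
For all small $\epsilon$ and all $n\ge1$,
\[
\log N(\epsilon,\cF,P_X)\asymp\epsilon^{-p_L},\qquad R_n(\cF)\asymp n^{-2/(2+p_L)}.
\]
For every design distribution, least squares over $\cF$ satisfies
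$\sup_{f_0\in\cF}\E\|\hat f_n-f_0\|^2\le Cn^{-2/(2+p_L)}$. The lower bound on the risk already holds
over additive networks with at most $Cn^{p_L/(2+p_L)}=o(\sqrt n)$ nodes.
\end{theorem}

\begin{theorem}[Finite width]\label{thm:width}
Let Assumptions~\ref{as:design}--\ref{as:noise} hold, let $L\ge2$, and let $\cF$ be $\K_{L,Q}$ or
$\Ka_{L,Q}$. Put $\rho_{n,Q}=Q^{(L-1)(2r-1)/(2r+1)}\,n^{-2r/(2r+1)}$. For all $n,Q\ge1$,
\[
c\min\big\{\rho_{n,Q},\,n^{-2/(2+p_2)}\big\}\le R_n(\cF)\le
C\min\big\{\rho_{n,Q},\,n^{-2/(2+p_L)}\big\},
\]
and least squares attains the upper bound. The bounds match if $L=2$, if $r\ge(d+1)/2$, or if
$Q^{L-1}\le n^{(d-1)/(2r+2d-1)}$. In particular,
\begin{equation}\label{eq:two}
R_n(\K_{2,Q})\asymp\min\Big\{Q^{\frac{2r-1}{2r+1}}\,n^{-\frac{2r}{2r+1}},\
n^{-\frac{2r+d-1}{2r+2d-1}}\Big\}.
\end{equation}
\end{theorem}

The lower bounds use only linear functions in the first layer. Thus \eqref{eq:two} is also the rate of
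projection pursuit with the same outer budget. Nonlinear inner functions and multiplicative nodes cost
only a constant factor, whatever the width.

\paragraph{When depth matters.}
We have $p_2\le1$ exactly when $r\ge(d+1)/2$, and then $p_L=p_2$ for all $L\ge2$. If $r<(d+1)/2$, then
$p_2>1$. Since $\Phi$ is strictly increasing on $[1,2]$, the sequence then increases strictly to the
smallest fixed point of $\Phi$,
\[
p_\infty=\frac{2r+d-\sqrt{(2r+d)^2-8d}}{2}.
\]
In the first case we put $p_\infty=p_2$. In both cases $p_\infty<2$ if $r>1$.

For $d=2$ and $r=1$ the recursion gives $p_L=2L/(L+1)$, so
\[
R_n(\K_L)\asymp n^{-(L+1)/(2L+1)}.
\]
These rates start from the $n^{-2/3}$ of additive models at $L=1$. They tend to the $n^{-1/2}$ of
general Lipschitz functions on the square, and no finite depth reaches it. Table~\ref{tab:rates} has
more examples.

\begin{table}[ht]
\centering
\caption{The risk exponent $2/(2+p_L)$. The last column is the exponent for a full $C^r$ ball.}
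\label{tab:rates}
\medskip
\begin{tabular}{ccccccc}
\toprule
$(d,r)$ & $L=1$ & $L=2$ & $L=3$ & $L=4$ & $L\to\infty$ & $2r/(2r+d)$\\
\midrule
$(2,1)$ & $2/3$ & $3/5$ & $4/7$ & $5/9$ & $1/2$ & $1/2$\\
$(3,1)$ & $2/3$ & $4/7$ & $7/13$ & $23/44$ & $1/2$ & $2/5$\\
$(3,2)$ & $4/5$ & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $4/7$\\
$(5,2)$ & $4/5$ & $8/13$ & $31/51$ & $239/394$ & $(13+\sqrt{41})/32$ & $4/9$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Where the recursion comes from.}
The following count motivates the proofs. An edge that oscillates at frequency $\lambda$ has amplitude
$\lambda^{-r}$. Describing its output takes about $\lambda$ bits for the edge and $\lambda^{p_L}$ bits
for its input, which must be known to within $1/\lambda$. One unit therefore carries $\lambda^q$ bits,
with $q=\max\{1,p_L\}$. The functions of frequency $\lambda$ span only $\lambda^d$ dimensions, so there
is room for $M=\lambda^{d-q}$ independent units. They share the budget and are nearly orthogonal, so
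their sum has norm $\epsilon=\lambda^{-r}M^{-1/2}$. Solving $\lambda^d=\epsilon^{-p_{L+1}}$ gives
\eqref{eq:rec}.

\subsection{Depth Separation and Unrestricted Depth}

\begin{corollary}[Every layer counts]\label{cor:sep}
Let $r<(d+1)/2$ and $L\ge1$.
\begin{enumerate}
\item[(a)] There is $c>0$ with the following property. For every small $\epsilon$ there is
$f\in\Ka_{L+1}(1)$ such that $h\in\K_L(B)$ and $\|f-h\|_2\le\epsilon$ force $B\ge\epsilon^{-c}$.
\item[(b)] Some uniform limit of functions in $\Ka_{L+1}(1)$ lies outside the $L^2$ closure of
$\K_L(B)$ for every finite $B$.
\end{enumerate}
\end{corollary}

Deducing non-representability from a comparison of sizes is the method of \citet{vit54}. For ReLU
networks, \citet{owss20} separate two layers from three in terms of norm, and \citet{tel16} separates
distant depths in terms of size, using rapidly oscillating targets. Corollary~\ref{cor:sep} covers all
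consecutive depths, and its targets lie in a fixed $C^r$ ball.

\begin{corollary}[Unrestricted width and depth]\label{cor:inf}
Let $r>1$ and $\K_\infty=\bigcup_L\K_L$. There is $B_0=B_0(d,r)>0$ such that, for $B\le B_0$ and under
Assumptions~\ref{as:design}--\ref{as:noise},
\[
n^{-2/(2+p_\infty)-o(1)}\le R_n(\K_\infty)\le Cn^{-2/(2+p_\infty)}.
\]
Least squares over $\K_\infty$ attains the upper bound.
\end{corollary}

\section{Conclusion}

A norm budget leaves a KAN of any width and any fixed depth with a rate faster than $n^{-1/2}$, and
\eqref{eq:rec} gives that rate exactly. The univariate exponent deteriorates as soon as the width grows
like a power of $n$. Depth beyond two then affects the exponent precisely when $r<(d+1)/2$.

Three questions remain. For $L\ge3$ and $r<(d+1)/2$, our bounds do not match at widths between the
ranges settled by Theorems~\ref{thm:depth} and~\ref{thm:width}. We have not tracked the dependence of
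the constants on $d$ and $L$. Finally, it is open whether an efficient algorithm attains these rates.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{Background}\label{app:background}

\paragraph{Smoothing.}
Fix a real Schwartz function $K$ on $\R^d$ whose Fourier transform equals $1$ on the unit ball and
vanishes outside the ball of radius $2$. For $\nu\in\{1,2,4,\dots\}$ let $S_\nu$ be convolution with
$\nu^dK(\nu\,\cdot)$, and put $\Delta_\nu=S_{2\nu}-S_\nu$. We use the same notation in one variable. An
\emph{averaging operator} is a convolution with a signed measure whose total variation is bounded
independently of $\nu$. For a fixed multi-index $\gamma$ and a fixed integer $k\ge1$:
\begin{enumerate}
\item[(S1)] $\nu^{-|\gamma|}\partial^\gamma S_\nu$ is an averaging operator, and
$\Delta_\nu=S_{4\nu}\Delta_\nu$.
\item[(S2)] $f-S_\nu f=\nu^{-k}\sum_{|\gamma|=k}A_{\gamma,\nu}\,\partial^\gamma f$ for smooth periodic
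$f$, with averaging operators $A_{\gamma,\nu}$.
\item[(S3)] $\|f-S_\nu f\|_\infty\le C\nu^{-r}\|f\|_{C^r}$, and
$\|\partial^\gamma S_\nu f\|_\infty\le C\nu^{|\gamma|-1}\|f\|_{C^r}$ if $|\gamma|\ge1$.
\end{enumerate}
Property (S2) and the first part of (S3) follow from Taylor's formula, since all moments of $K$ of
positive order vanish. The second part of (S3) uses only that $f$ is Lipschitz.

\paragraph{Entropy and Gaussian complexity.}
Let $\cA$ be a bounded class of continuous functions on the cube or on a torus. Write
\[
\|\cA\|_\infty=\sup_{f\in\cA}\|f\|_\infty,\qquad H(\epsilon,\cA)=\sup_P\log N(\epsilon,\cA,P),
\]
where $P$ runs over all probability measures. Up to a factor $2$ in $\epsilon$, finitely supported $P$
suffice, because a finite strictly separated set stays separated under a large empirical sample. On a
bounded interval the unit $C^r$ ball has sup-norm entropy at most $C\epsilon^{-1/r}$ \citep{kt59}.

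For finitely supported $P$ and independent standard normal variables $\xi_x$, set
\[
\Gamma_P(\cA)=\E\sup_{f\in\cA}\Big|\sum_x\sqrt{P(x)}\,\xi_xf(x)\Big|,\qquad
\Gamma(\cA)=\sup_P\Gamma_P(\cA).
\]
\begin{enumerate}
\item[(G1)] $\Gamma_P$ is homogeneous, is subadditive under sums and unions, and is unchanged by taking
the absolutely convex hull. Orthogonal projections in $L^2(P)$ do not increase it.
\item[(G2)] On a torus, an averaging operator $A$ satisfies $\Gamma(A\cA)\le C\Gamma(\cA)$ and
$H(\epsilon,A\cA)\le H(\epsilon/C,\cA)$.
\item[(G3)] For the class of pointwise products,
$\Gamma(\cA\cA')\le4\|\cA\|_\infty\Gamma(\cA')+4\|\cA'\|_\infty\Gamma(\cA)$.
\item[(G4)] (Sudakov) $\log N(\epsilon,\cA,P)\le C\,\Gamma_P(\cA)^2/\epsilon^2$.
\item[(G5)] (Dudley) If $\|f\|_{L^2(P)}\le\delta$ on $\cA$, then
$\Gamma_P(\cA)\le C\int_0^\delta\sqrt{1+\log N(u,\cA,P)}\,du$. This also holds for independent
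centered sub-Gaussian $\xi_x$.
\end{enumerate}
The first part of (G2) holds because $\Gamma$ is translation invariant. For the second, Jensen's
inequality gives $\|Af\|_{L^2(P)}\le C\|f\|_{L^2(P')}$, where $P'$ is a mixture of translates of $P$
that does not depend on $f$. For (G3), normalize both sup norms to one, write
$ff'=((f+f')^2-(f-f')^2)/4$, and apply the Gaussian contraction principle. For that principle and for
(G4) and (G5), see \citet[Cor.~3.17, Thm.~3.18 and Ch.~11]{lt91}.

We shall twice use the following consequence of (G5). Suppose $H(u,\cA)\le\Lambda u^{-p}$ for all $u>0$,
with $p<2$. Let $\pi$ map each $f$ to a nearest point of a $\delta$-net in $\cA$, for $L^2(P)$, of
log-size at most $\Lambda\delta^{-p}$. The residuals $f-\pi f$ have entropy at most $2\Lambda u^{-p}$ at
scales $u\le\delta$, and $0$ is one of them. The term $1$ in (G5) may be dropped for a class containing
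$0$, so
\begin{equation}\label{eq:residual}
\Gamma_P(\{f-\pi f:f\in\cA\})\le C\sqrt\Lambda\,\delta^{1-p/2}.
\end{equation}

\paragraph{Random signs and Fano's inequality.}
If $F=M^{-1/2}\sum_{j=1}^M\eta_jh_j$ with independent uniform signs $\eta_j$, expanding the powers gives
\begin{equation}\label{eq:signs}
\E\|F\|_2^2\le\max_j\|h_j\|_2^2,\qquad \E\|F\|_4^4\le3\max_j\|h_j\|_4^4.
\end{equation}
The first bound also applies to gradients.

Suppose $\cF$ is closed under multiplication by scalars in $[0,1]$ and contains at least $e^D$
functions, $D\ge3$, whose pairwise distances lie in $[c\epsilon,C\epsilon]$. Scale them down, if
necessary, until all Kullback--Leibler divergences $n\|f-f'\|^2/(2\sigma^2)$ are at most $D/4$. Fano's
inequality \citep[Ch.~2]{tsy09} then gives
\begin{equation}\label{eq:fano}
R_n(\cF)\ge c\min\{\epsilon^2,D/n\}.
\end{equation}

\section{Deferred Remarks}

\begin{remark}[The budget]\label{rem:budget}
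If each of arbitrarily many outer functions were only required to have norm at most $B$, the class
would contain all trigonometric polynomials, and no rate would be possible. The sum in \eqref{eq:node}
is the analogue of an $\ell^1$ bound on the incoming weights of a neuron. Some restriction on $B$ is
also needed in Corollary~\ref{cor:inf}. For large $B$, iterating the edge $u\mapsto2u^2-1$ on $[-1,1]$
puts all the functions $\cos(2^j\pi x_1)$ in $\K_\infty$.
\end{remark}

\begin{remark}[Spline edges]\label{rem:spline}
Let $r$ be an integer, and consider splines of a fixed order above $r$ with mesh $1/k$. The
quasi-interpolant $\tilde g$ of \citet{df73} satisfies $\|\tilde g\|_{C^r}\le C_0\|g\|_{C^r}$, with
$C_0\ge1$, and $\|g-\tilde g\|_\infty\le Ck^{-r}\|g\|_{C^r}$. Replace every edge of $f_0\in\K_L(B)$ by
its quasi-interpolant. By \eqref{eq:node}, the error at a node is at most $Ck^{-r}$ plus $C$ times the
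largest error among its inputs. The output error is therefore at most $Ck^{-r}$ at any width. By
Lemma~\ref{lem:ls}, least squares over the spline networks in $\K_L(C_0B)$ attains the rate of
Theorem~\ref{thm:depth} for every $k\ge n^{1/(2r+1)}$.
\end{remark}

\begin{remark}[ReLU networks]
Consider ReLU networks with $L-1$ hidden layers of any width, in which the weights and bias entering
each neuron have bounded $\ell^1$ norm. Node values are bounded, so the activation may be clipped, and
these networks lie in $\Ka_L(B)$ for $r=1$ and some $B$. Lemma~\ref{lem:ls} and \eqref{eq:upper} give
them a least-squares rate polynomially faster than $n^{-1/2}$, in every fixed dimension and at every
depth. We do not claim that this rate is sharp for them.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Four lemmas for the upper bounds}

For the upper bounds, multiply each first-layer edge by a smooth cutoff that equals $1$ on $[0,1]$ and
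is supported in $(-1,2)$, and extend it with period $2\pi$. This multiplies its norm by at most $C$ and
leaves the network unchanged on the cube. Every node is now a function on $(\R/2\pi\mathbb Z)^d$. For a
class $\cZ$ of such functions and $0<\beta\le r-1/2$, define
\[
\nn{\cZ}_\beta=\sup_{z\in\cZ}\|z\|_{C^r}+\sup_{\nu\in\{1,2,4,\dots\}}\nu^\beta\,
\Gamma\big((I-S_\nu)\cZ\big).
\]
By (G1), this quantity is unchanged by taking the absolutely convex hull, so it does not depend on the
width. We show that it controls entropy and that it survives composition with an edge.

\begin{lemma}[Entropy]\label{lem:entropy}
If $\nn{\cZ}_\beta\le A$, then $H(\epsilon,\cZ)\le C(A/\epsilon)^p$ for all $\epsilon>0$, where
$p=2d/(d+2\beta)$. Moreover $\Gamma(\cZ)\le CA$. Here $C$ depends only on $d$ and $\beta$.
\end{lemma}

\begin{proof}
By homogeneity take $A=1$, so that $H(\epsilon,\cZ)=0$ for $\epsilon\ge2$. Fix $\epsilon<2$, a finitely
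supported $P$, a subset $\cZ'\subset\cZ$ of $L^2(P)$-diameter at most $2\epsilon$, and $z_0\in\cZ'$.
Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the trigonometric polynomials with frequencies
of length at most $2\nu$. Its rank is at most $C\nu^d$, and its range contains that of $S_\nu$. Hence
\[
z-z_0=\Pi(z-z_0)+(I-\Pi)(I-S_\nu)(z-z_0).
\]
Cauchy--Schwarz for the first term and (G1) for the second give
\[
\Gamma_P(\cZ'-z_0)\le C\epsilon\nu^{d/2}+2\nu^{-\beta}.
\]
Choose $\nu\asymp\epsilon^{-2/(d+2\beta)}$. By (G4), $\log N(\epsilon,\cZ',P)\le C\nu^d\le C\epsilon^{-p}$.
Therefore $\log N(\epsilon,\cZ,P)\le\log N(2\epsilon,\cZ,P)+C\epsilon^{-p}$. Summing over dyadic scales
proves the entropy bound. Since $p<2$, (G5) gives the last claim.
\end{proof}

\begin{lemma}[Composition and products]\label{lem:layer}
Let $1\le q<2$ and $\beta=r-q/2$.
\begin{enumerate}
\item[(i)] Suppose $\nn{\cZ}_\beta\le A$ and $H(\epsilon,\cZ)\le A\epsilon^{-q}$ for all $\epsilon>0$.
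Then the class $\cE(\cZ)=\{g\circ z:\|g\|_{C^r}\le1,\ z\in\cZ\}$ satisfies
$\nn{\cE(\cZ)}_\beta\le C(A,d,r,q)$.
\item[(ii)] For any two classes, $\nn{\cZ\cZ'}_\beta\le C(d,r,q)\,\nn{\cZ}_\beta\nn{\cZ'}_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on the $C^r$ norms follow from the chain and product rules, since $r\ge1$. It remains to
bound the Gaussian complexities. Put $k=\lceil r\rceil$, so that $0<\beta<k$.

\emph{Step 1 (summing over frequencies).}
Say that a class $\cA$ has \emph{type $(u,w)$ at frequency $\mu$} if
\[
\|\partial^\gamma\cA\|_\infty\le Cu\,\mu^{|\gamma|}
\quad\text{and}\quad
\Gamma(\partial^\gamma\cA)\le Cw\,\mu^{|\gamma|}\qquad\text{for all }|\gamma|\le k,
\]
with $C$ independent of $\mu$. By Leibniz's rule and (G3), the product of classes of types $(u,w)$ and
$(u',w')$ has type $(uu',uw'+u'w)$.

Suppose every $f\in\cF$ is a uniformly convergent sum $\sum_\mu f_\mu$ over dyadic $\mu\ge1$, where
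$f_\mu$ lies in a class of type $(\mu^{-r},\mu^{-\beta})$ at frequency $\mu$. Apply (S2) and (G2) to the
terms with $\mu\le\nu$, and (G2) alone to the others. This gives
\begin{equation}\label{eq:sum}
\Gamma\big((I-S_\nu)\cF\big)\le C\sum_\mu\mu^{-\beta}\min\{1,(\mu/\nu)^k\}\le C\nu^{-\beta}.
\end{equation}
It therefore suffices to find such a decomposition. Note that $\Delta_\mu=(I-S_\mu)-(I-S_{2\mu})$. So
by (S1), (S3) and (G2), the class $\Delta_\mu\cZ$ has type $(\mu^{-r},\mu^{-\beta})$ whenever
$\nn{\cZ}_\beta\le C$.

\emph{Step 2 (an oscillating edge applied to a smoothed node).}
Assume the hypotheses of (i). Fix $\mu$ and $t\in[0,1]$, and put $y_t=(1-t)S_\mu z+tS_{2\mu}z$. We claim
that, uniformly in $t$,
\begin{equation}\label{eq:claim}
\big\{G(y_t):\ z\in\cZ,\ \|G^{(j)}\|_\infty\le C\mu^j\text{ for }0\le j\le k+1\big\}
\quad\text{has type }(1,\mu^{q/2}).
\end{equation}
For $|\gamma|\le k$, the chain rule writes $\mu^{-|\gamma|}\partial^\gamma[G(y_t)]$ as a sum of
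boundedly many terms
\[
\mu^{-j}G^{(j)}(y_t)\prod_{i=1}^j\mu^{1-|\gamma_i|}\partial^{\gamma_i}y_t,
\qquad|\gamma_i|\ge1,\quad\sum_i\gamma_i=\gamma.
\]
Every factor is bounded by a constant, by the hypothesis on $G$ and by (S3). We check that every factor
also ranges over a class of entropy at most $C(\mu/\epsilon)^q$.

By (S1), the factor $\mu^{1-|\gamma_i|}\partial^{\gamma_i}y_t$ is $\mu$ times an averaging operator
applied to $z$, so (G2) gives the bound. The function $\mu^{-j}G^{(j)}$ is bounded and $C\mu$-Lipschitz,
and it is evaluated on a fixed bounded interval. Specifying it to within $\epsilon$ in sup norm costs
entropy $C\mu/\epsilon$. Specifying $y_t$ to within $\epsilon/\mu$ in $L^2(P)$ costs
$C(\mu/\epsilon)^q$, again by (G2). As $q\ge1$, the second cost dominates for bounded $\epsilon$.

Sums and products of boundedly many bounded factors obey the same entropy bound. Since $q<2$, (G5)
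bounds their complexity by $C\mu^{q/2}$. This proves \eqref{eq:claim}.

\emph{Step 3 (proof of (i)).}
The functions $F_\mu=(S_\mu g)\circ(S_\mu z)$ converge uniformly to $g\circ z$, and
\[
F_{2\mu}-F_\mu=(\Delta_\mu g)(y_1)+\Delta_\mu z\int_0^1(S_\mu g)'(y_t)\,dt.
\]
By (S1) and (S3), both $\mu^r\Delta_\mu g$ and $(S_\mu g)'$ are admissible as $G$ in \eqref{eq:claim}.
The first term thus has type $(\mu^{-r},\mu^{-r+q/2})$. The integral has type $(1,\mu^{q/2})$, because
the complexity of an integral is at most the integral of the complexities. By the product rule of
Step~1, the second term has type $(\mu^{-r},\mu^{-r+q/2}+\mu^{-\beta})$. Since $\beta=r-q/2$, both terms
have type $(\mu^{-r},\mu^{-\beta})$. Finally $F_1$ has type $(1,1)$ at frequency $1$, by
\eqref{eq:claim} with $t=0$, and we add it to the term $\mu=1$. Now \eqref{eq:sum} applies.

\emph{Step 4 (proof of (ii)).}
Normalize so that $\nn{\cZ}_\beta=\nn{\cZ'}_\beta=1$, and write
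\[
zz'=S_1z\,S_1z'+\sum_\mu\big(\Delta_\mu z\,S_{2\mu}z'+S_\mu z\,\Delta_\mu z'\big).
\]
By Lemma~\ref{lem:entropy}, (S1) and (G2), the smoothed factors have type $(1,1)$. Each product
therefore has type $(\mu^{-r},\mu^{-\beta})$, and \eqref{eq:sum} applies.
\end{proof}

\begin{lemma}[Averages of $m$ units]\label{lem:average}
Suppose $H(\epsilon,\cA)\le\Lambda\epsilon^{-p}$ for all $\epsilon>0$, with $0<p<2$. Then the class of
averages of $m$ elements of $\cA$ has entropy at most $C\Lambda m^{1-p/2}\epsilon^{-p}$.
\end{lemma}

\begin{proof}
Fix a finitely supported $P$, put $\delta=\epsilon\sqrt m$, and take $\pi$ as in \eqref{eq:residual}.
The averages $m^{-1}\sum_i\pi f_i$ form a set of log-size at most $m\Lambda\delta^{-p}$. The averages
$m^{-1}\sum_i(f_i-\pi f_i)$ lie in the convex hull of the residuals. By \eqref{eq:residual}, (G1) and
(G4), this hull has $\epsilon$-entropy at most
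$C\Lambda\delta^{2-p}/\epsilon^2=Cm\Lambda\delta^{-p}$. Adding the two bounds proves the lemma.
\end{proof}

The next lemma is standard. We include the proof by offset processes \citep{lrs15} to show the
dependence on $\Lambda$.

\begin{lemma}[Least squares]\label{lem:ls}
Suppose $f_0\in\cF$, $\|\cF\|_\infty\le b$, and $H(\epsilon,\cF)\le\Lambda\epsilon^{-p}$ for all
$\epsilon>0$, with $\Lambda\ge1$ and $0<p<2$. Under Assumption~\ref{as:noise}, least squares over any
nonempty $\cF'\subset\cF$ satisfies
\[
\E\|\hat f_n-f_0\|^2\le C(b,p,\sigma)\Big\{(\Lambda/n)^{2/(2+p)}+\inf_{f\in\cF'}\|f-f_0\|^2\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\delta=(\Lambda/n)^{1/(2+p)}$, so that $\delta^2\ge1/n$. Let $\langle\cdot,\cdot\rangle_n$ and
$\|\cdot\|_n$ be the empirical inner product and norm. Consider a fixed design, a class $\mathcal V$ of
entropy at most $C\Lambda\epsilon^{-p}$, independent centered sub-Gaussian variables $\xi_i$, and a
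constant $c_1>0$. Then
\begin{equation}\label{eq:offset}
\E\sup_{v\in\mathcal V}\big\{\langle\xi,v\rangle_n-c_1\|v\|_n^2\big\}\le C\delta^2.
\end{equation}
To see this, pass to a $\delta$-net and use $\|v\|_n^2\ge\frac12\|\pi v\|_n^2-\delta^2$. By
\eqref{eq:residual} the residuals contribute at most $C\sqrt{\Lambda/n}\,\delta^{1-p/2}=C\delta^2$. For
a small constant $t>0$, each net point $v$ satisfies
$\E\exp\{tn(\langle\xi,v\rangle_n-\frac{c_1}2\|v\|_n^2)\}\le1$. The maximum over the net thus has mean
at most $C\Lambda\delta^{-p}/n=C\delta^2$.

Let $\hat h=\hat f_n-f_0$. Comparison with any fixed $f\in\cF'$ gives
$\E[\|\hat h\|_n^2-2\langle\varepsilon,\hat h\rangle_n]\le\|f-f_0\|^2+1/n$. Also
$\E[4\langle\varepsilon,\hat h\rangle_n-\|\hat h\|_n^2]\le C\delta^2$ by \eqref{eq:offset}. Adding twice
the first inequality to the second gives $\E\|\hat h\|_n^2\le2\|f-f_0\|^2+C\delta^2$. Finally,
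symmetrization with random signs $\eta_i$ gives, with suprema over $h\in\cF-f_0$,
\[
\E\sup_h\big\{\|h\|^2-2\|h\|_n^2\big\}\le\E\sup_h\big\{3\langle\eta,h^2\rangle_n-\|h\|_n^2\big\}.
\]
Since $\|h\|_n^2\ge\|h^2\|_n^2/(4b^2)$, the right side is at most $C\delta^2$, by \eqref{eq:offset} for
the class of squares.
\end{proof}

\subsection{Two lemmas for the lower bounds}

We now work on the cube with additive networks. The class $\Ka_L$ is convex and symmetric, and a convex
combination of two networks needs no more nodes than the two have together. Choose $\kappa\in(0,1]$
such that $u\mapsto\kappa u$ on $[-dB-1,dB+1]$ extends to a function of $C^r$ norm at most $B$. Using
this edge we get
\begin{equation}\label{eq:linear}
\kappa\,\Ka_L\subset\Ka_{L+1},\qquad \kappa^L\,v\cdot x\in\Ka_L\quad\text{for }\|v\|_\infty\le1.
\end{equation}
The inclusion adds one node, and the linear function uses $L$ nodes.

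\begin{lemma}[A packing by ridge functions]\label{lem:ridge}
For every large integer $T$ and every integer $1\le m\le T^{d-1}$, there are a set
$\Theta\subset[0,1]^{d-1}$ of $m$ points and a family $\cA$ of smooth functions
\[
a(x)=m^{-1/2}\sum_{\theta\in\Theta}G_\theta(x_1+\theta\cdot x'),\qquad x'=(x_2,\dots,x_d),\qquad
\|G_\theta\|_{C^r}\le CT^r,
\]
such that $\log\#\cA\ge cmT$, $\|a\|_4\le C$, $\|\nabla a\|_2\le CT$, and $\|a-a'\|_2\ge c$ for distinct
$a,a'\in\cA$.
\end{lemma}

\begin{proof}
\emph{Step 1 (profiles).}
The normalized Fej\'er kernel $\phi(u)=\big(\sin(\pi Tu)/(T\sin\pi u)\big)^2$ is a nonnegative
$1$-periodic trigonometric polynomial of degree $T-1$. It satisfies $\sum_{i=1}^T\phi(u-i/T)=1$,
$\phi(0)=1$, and $\phi(i/T)=0$ for $0<i<T$. For $s\in\{\pm1\}^T$ put
\[
U_s(u)=\cos(4\pi Tu)\sum_{i=1}^Ts_i\,\phi(u-i/T).
\]
Then $|U_s|\le1$, and $U_s$ has frequencies $T<|j|<3T$. Bernstein's inequality gives
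$\|U_s'\|_\infty\le CT$ and $\|U_s\|_{C^r}\le CT^r$. A trigonometric polynomial $V$ of degree below $T$
satisfies $T^{-1}\sum_i|V(i/T)|^2\le2\|V\|_2^2$, because each residue modulo $T$ contains at most two of
its frequencies. Multiplication by $\cos(4\pi Tu)$ halves $\|V\|_2^2$. Hence
\begin{equation}\label{eq:hamming}
\|U_s-U_{s'}\|_2^2\ge T^{-1}\#\{i:s_i\ne s_i'\}.
\end{equation}

\emph{Step 2 (different directions cannot cancel).}
Let $\Theta$ consist of any $m$ points of $\{0,1/T,\dots,(T-1)/T\}^{d-1}$. Let $V_\theta$ be
$1$-periodic trigonometric polynomials with frequencies $T<|j|<3T$. Parseval's identity in $x_1$ gives
\[
\Big\|\sum_\theta V_\theta(x_1+\theta\cdot x')\Big\|_2^2
=\sum_j\int_{[0,1]^{d-1}}\Big|\sum_\theta\widehat V_\theta(j)\,
e^{2\pi\mathrm i\,j\theta\cdot x'}\Big|^2dx'.
\]
For fixed $j$ the exponentials are orthogonal on the subcube $[0,T/|j|]^{d-1}$, whose volume is at least
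$3^{1-d}$. The right side is therefore at least $3^{1-d}\sum_\theta\|V_\theta\|_2^2$.

\emph{Step 3 (selection).}
The Varshamov--Gilbert bound gives at least $2^{mT/8}$ words
$(s_\theta)_{\theta\in\Theta}\in\{\pm1\}^{mT}$ at pairwise Hamming distance at least $mT/8$. Take
$G_\theta=\eta_\theta U_{s_\theta}$, with signs $\eta_\theta$ common to all words. By
\eqref{eq:hamming} and Step~2, distinct words give $\|a-a'\|_2^2\ge3^{1-d}/8$ for any choice of signs.
For random signs, \eqref{eq:signs} and Markov's inequality show that each word satisfies $\|a\|_4\le C$
and $\|\nabla a\|_2\le CT$ with probability at least $1/2$. Some choice of signs thus works for at least
half of the words, and we keep those.
\end{proof}

Say that $\mathrm P(L,\alpha)$ holds if there is $c_0\in(0,1]$ such that, for every large real $\mu$,
some finite family $\cA$ of smooth functions on the cube has the following properties.
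\begin{enumerate}
\item[(P1)] For each $a\in\cA$, the function $c_0\mu^{-\alpha}a$ is computed by a network in $\Ka_L$
with at most $\mu^d/c_0$ nodes.
\item[(P2)] $\|a\|_4\le1$ and $\|\nabla a\|_2\le\mu$ for each $a\in\cA$.
\item[(P3)] $\log\#\cA\ge c_0\mu^d$, and $\|a-a'\|_2\ge c_0$ for distinct $a,a'\in\cA$.
\end{enumerate}
Conditions (P1) and (P3) give a packing. Condition (P2) allows the packing to pass through another
layer.

\begin{lemma}[Modulation]\label{lem:mod}
If $\mathrm P(L,\alpha)$ holds with $\alpha>1$, then $\mathrm P(L+1,\alpha')$ holds with
$\alpha'=r+\frac d2-\frac d{2\alpha}$.
\end{lemma}

\begin{proof}
Let $c_0$ be the constant in $\mathrm P(L,\alpha)$ and put $\tau=c_0/26$. Given a large $\lambda$, take
the family $\cA$ at $\mu=\lambda^{1/\alpha}$. Set
\[
J=\lceil\mu/\tau\rceil,\qquad
\Omega=\big\{Jv:\ v\in\{1,\dots,\lfloor\lambda/J\rfloor\}^d\big\},\qquad M=\#\Omega.
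\]
Since $\alpha>1$, we have $\lambda/J\to\infty$ and $M\asymp(\lambda/\mu)^d$. For a word
$w=(a_\omega)_{\omega\in\Omega}\in\cA^\Omega$, and signs $\eta_\omega$ common to all words, define
\[
F_w(x)=M^{-1/2}\sum_{\omega\in\Omega}\eta_\omega\,\frac{\sin(\tau a_\omega(x))}{\tau}\,
\cos(2\pi\omega\cdot x).
\]

\emph{Step 1 (realization by a network).}
Put $\kappa_1=\min\{\kappa^L/(4\pi),c_0/2\}$. By (P1), \eqref{eq:linear}, symmetry and convexity,
\[
z_\omega^\pm=\kappa_1\lambda^{-1}\big(2\pi\omega\cdot x\pm\tau a_\omega\big)\in\Ka_L.
\]
The edge $g(u)=\lambda^{-r}\sin(\lambda u/\kappa_1)$ has $C^r$ norm at most $C$, and
\[
g(z_\omega^+)-g(z_\omega^-)=2\lambda^{-r}\sin(\tau a_\omega)\cos(2\pi\omega\cdot x).
\]
Dividing the budget among these $2M$ edges shows that $c\lambda^{-r}M^{-1/2}F_w\in\Ka_{L+1}$. Here
$\lambda^{-r}M^{-1/2}\asymp\lambda^{-\alpha'}$, and the network has at most
$1+2M(L+\mu^d/c_0)\le C\lambda^d$ nodes.

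\emph{Step 2 (an orthogonal approximation).}
Cut the cube into $J^d$ congruent cubes, and let $\bar a$ equal the mean of $a$ on each of them. By the
Poincar\'e inequality, the bound $|\sin u-u|\le u^2/2$, and (P2),
\begin{equation}\label{eq:proxy}
\|a-\bar a\|_2\le\frac{\|\nabla a\|_2}{\pi J}\le\frac\tau2,\qquad
\Big\|\frac{\sin(\tau a)}\tau-a\Big\|_2\le\frac\tau2\|a\|_4^2\le\frac\tau2.
\end{equation}
Put $\bar F_w=M^{-1/2}\sum_\omega\eta_\omega\bar a_\omega\cos(2\pi\omega\cdot x)$. On each small cube
the cosines are orthogonal and have mean square $1/2$. Therefore
\[
\|\bar F_w-\bar F_{w'}\|_2^2=\frac1{2M}\sum_\omega\|\bar a_\omega-\bar a'_\omega\|_2^2.
\]
Let $\mathcal W$ be a maximal set of words that pairwise differ in at least $M/2$ places. At most
$2^M(\#\cA)^{M/2}$ words differ from a given word in fewer than $M/2$ places. For large $\lambda$ we
have $\#\cA\ge16$, and hence
\[
\log\#\mathcal W\ge\frac M4\log\#\cA\ge c\lambda^d.
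\]
By (P3) and \eqref{eq:proxy}, distinct $w,w'\in\mathcal W$ satisfy
$\|\bar F_w-\bar F_{w'}\|_2\ge(c_0-\tau)/2$ for any choice of signs.

\emph{Step 3 (choice of signs).}
Take the signs at random. By \eqref{eq:signs}, \eqref{eq:proxy} and (P2), every word satisfies
\[
\E\|F_w-\bar F_w\|_2^2\le\tau^2,\qquad\E\|F_w\|_4^4\le3,\qquad
\E\|\nabla F_w\|_2^2\le(\mu+2\pi\sqrt d\,\lambda)^2\le64d\lambda^2.
\]
By Markov's inequality, the three bounds
\[
\|F_w-\bar F_w\|_2\le3\tau,\qquad\|F_w\|_4\le3,\qquad\|\nabla F_w\|_2\le24\sqrt d\,\lambda
\]
hold together with probability at least $1-\frac19-\frac1{27}-\frac19>\frac12$. Fix signs for which they
hold for at least half of $\mathcal W$, and keep those words. Any two of them satisfy
\[
\|F_w-F_{w'}\|_2\ge\frac{c_0-\tau}2-6\tau=\frac{c_0}4.
\]
The functions $F_w/(24\sqrt d)$ thus satisfy (P1)--(P3) at depth $L+1$, with exponent $\alpha'$, with
$\lambda$ in place of $\mu$, and with a new constant that does not depend on $\lambda$.
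\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

\begin{proof}
\textbf{Upper bounds.}
Put $q_L=\max\{1,p_L\}\in[1,2)$ and $\beta_L=r-q_L/2$. We prove by induction on $L\ge1$ that
\begin{equation}\label{eq:upper}
\nn{\K_L}_{\beta_L}\le C,\qquad H(\epsilon,\K_L)\le C\epsilon^{-p_L}\quad\text{for all }\epsilon>0.
\end{equation}
Let $\mathcal U$ be the class of functions $\psi(x_j)$ with $\psi$ periodic, $\|\psi\|_{C^r}\le1$ and
$j\le d$. Both $\mathcal U$ and $(I-S_\nu)\mathcal U$ have entropy at most $C\epsilon^{-1/r}$, and the
latter has sup norm at most $C\nu^{-r}$. By (G5), $\Gamma((I-S_\nu)\mathcal U)\le C\nu^{-r+1/2}$, so
$\nn{\mathcal U}_{\beta_1}\le C$. The elements of $\K_1$ are sums or products of $d$ bounded multiples
of elements of $\mathcal U$. With Lemma~\ref{lem:layer}(ii), this proves \eqref{eq:upper} for $L=1$.

Assume \eqref{eq:upper} at depth $L$. Since $\K_L$ is bounded and $p_L\le q_L$,
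Lemma~\ref{lem:layer}(i) applies with $q=q_L$ and gives $\nn{\cE(\K_L)}_{\beta_L}\le C$. An additive node
of $\K_{L+1}$ lies in $B$ times the absolutely convex hull of $\cE(\K_L)$. A multiplicative node is
$B^d$ times a product of $d$ elements of $\cE(\K_L)$. By (G1) and Lemma~\ref{lem:layer}(ii),
$\nn{\K_{L+1}}_{\beta_L}\le C$. Lemma~\ref{lem:entropy} now gives the entropy exponent
\[
\frac{2d}{d+2\beta_L}=\frac{2d}{2r+d-q_L}=p_{L+1}.
\]
As $\beta_{L+1}\le\beta_L$, this proves \eqref{eq:upper} at depth $L+1$. The risk bound follows from
Lemma~\ref{lem:ls}.

\textbf{Lower bounds.}
Put $\alpha_L=d/p_L$, which exceeds $1$ because $p_L<2\le d$. The recursion \eqref{eq:rec} becomes
\[
\alpha_2=r+\frac{d-1}2,\qquad
\alpha_{L+1}=\min\Big\{\alpha_2,\ r+\frac d2-\frac d{2\alpha_L}\Big\}.
\]
Apply Lemma~\ref{lem:ridge} with $T=\lceil\mu\rceil$ and $m=T^{d-1}$. The first-layer nodes
$\kappa(x_1+\theta\cdot x')$ and the edges $cT^{-r}m^{-1}G_\theta(\cdot/\kappa)$ show that
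$cT^{-r}m^{-1/2}a\in\Ka_2$, using $m+1$ nodes. Here $T^{-r}m^{-1/2}=T^{-\alpha_2}$. After dividing the
family by a constant we obtain $\mathrm P(2,\alpha_2)$. By \eqref{eq:linear}, $\mathrm P(L,\alpha_2)$
holds for all $L\ge2$. Together with Lemma~\ref{lem:mod}, this gives $\mathrm P(L,\alpha_L)$ for all
$L\ge2$ by induction.

Thus, for every large $\mu$, the class $\Ka_L$ contains at least $\exp(c\mu^d)$ functions with pairwise
distances of order $\mu^{-\alpha_L}$. This holds in $\|\cdot\|_2$, and by Assumption~\ref{as:design} in
$\|\cdot\|$. The entropy lower bound follows. Taking $\mu=n^{1/(2\alpha_L+d)}$ in \eqref{eq:fano} gives
\[
R_n(\Ka_L)\ge cn^{-2\alpha_L/(2\alpha_L+d)}=cn^{-2/(2+p_L)}
\]
for large $n$, using networks with at most $C\mu^d=Cn^{p_L/(2+p_L)}$ nodes. The remaining $n$ are
covered by changing the constants, since $R_n$ is nonincreasing in $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

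\begin{proof}
\textbf{Upper bound.}
We show by induction that $H(\epsilon,\K_{L,Q})\le C\Lambda_L\epsilon^{-1/r}$, where
$\Lambda_L=Q^{(L-1)(1-1/(2r))}$. This holds for $L=1$. Suppose it holds at depth $L$. The edges are
Lipschitz and have entropy at most $C\epsilon^{-1/r}$ on the bounded range of the nodes. The same bound
therefore holds for $\cE(\K_{L,Q})$ and for the multiplicative nodes of depth $L+1$.

In an additive node, split each $g_i$ into $\lceil Q\|g_i\|_{C^r}/B\rceil$ equal parts. This yields at
most $2Q$ edges, each of norm at most $B/Q$. After padding with zeros, the node is $2B$ times an average
of $2Q$ elements of $\cE(\K_{L,Q})$. Lemma~\ref{lem:average} completes the induction.

Lemma~\ref{lem:ls} now bounds the risk by $C(\Lambda_L/n)^{2r/(2r+1)}=C\rho_{n,Q}$. Since
$\K_{L,Q}\subset\K_L$, the same lemma and \eqref{eq:upper} also bound it by $Cn^{-2/(2+p_L)}$.

\textbf{Lower bound.}
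Put
\[
m=\min\big\{Q^{L-1},\lfloor n^{(d-1)/(2r+2d-1)}\rfloor\big\},\qquad
T=\big\lceil(n/m^2)^{1/(2r+1)}\big\rceil.
\]
Then $T\ge n^{1/(2r+2d-1)}$, so $m\le T^{d-1}$, and Lemma~\ref{lem:ridge} applies for large $n$,
uniformly in $Q$. Consider a complete $Q$-ary tree whose edges above the second layer are
$u\mapsto\kappa u/Q$. It computes $\kappa^{L-2}$ times the average of any $Q^{L-1}$ units $g_i(z_i)$
with $z_i\in\Ka_1$ and $\|g_i\|_{C^r}\le B$. Repeat each of the $m$ ridge terms
$\lfloor Q^{L-1}/m\rfloor$ times and set the other units to zero. Each term then has weight at least
$1/(2m)$ in the average, so $cT^{-r}m^{-1/2}\cA\subset\Ka_{L,Q}$. By \eqref{eq:fano},
\[
R_n(\Ka_{L,Q})\ge c\min\Big\{\frac{T^{-2r}}m,\frac{mT}n\Big\}
\asymp m^{\frac{2r-1}{2r+1}}n^{-\frac{2r}{2r+1}}
\asymp\min\Big\{\rho_{n,Q},\ n^{-\frac{2r+d-1}{2r+2d-1}}\Big\}.
\]
The last exponent equals $2/(2+p_2)$, and small $n$ are handled by monotonicity as before.

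If $L=2$ or $r\ge(d+1)/2$, then $p_L=p_2$. If $Q^{L-1}\le n^{(d-1)/(2r+2d-1)}$, then both minima in the
theorem equal $\rho_{n,Q}$. In each case the bounds match.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}

\begin{proof}
Here $p_{L+1}>p_L$. We use Lebesgue measure, and the constants are those for budget $1$.

(a) For $R\ge1$ we have $\|g(R\,\cdot)\|_{C^r}\le R^r\|g\|_{C^r}$. Rescaling one layer at a time gives
$\K_L(B)\subset B^{s_L}\K_L(1)$ for $B\ge1$, where $s_1=d$ and $s_{L+1}=d(1+rs_L)$. Suppose that every
$f\in\Ka_{L+1}(1)$ is within $\epsilon$ of some element of $\K_L(B)$. Covering the first class at scale
$3\epsilon$, we obtain from Theorem~\ref{thm:depth} and \eqref{eq:upper} that
\[
\epsilon^{-p_{L+1}}\le C\,(B^{s_L}/\epsilon)^{p_L}.
\]
For small $\epsilon$ this fails when $B=\epsilon^{-c}$ with $c=(p_{L+1}/p_L-1)/(2s_L)$. Since $\K_L(B)$
increases with $B$, part (a) follows.

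(b) The uniform closure $\mathcal C$ of $\Ka_{L+1}(1)$ is convex. By the Arzel\`a--Ascoli theorem it is
compact, and hence also compact in $L^2$. Suppose it is covered by the $L^2$ closures of $\K_L(B)$,
$B=1,2,\dots$. By Baire's theorem, one of them contains a nonempty relatively open subset of
$\mathcal C$. It then contains $(1-t)f+t\,\mathcal C$ for some $f\in\mathcal C$ and $t>0$. This set has
entropy at least of order $\epsilon^{-p_{L+1}}$, which contradicts \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inf}}

\begin{proof}
Put $q=\max\{1,p_\infty\}<2$ and $\beta=r-q/2$, so that $2d/(d+2\beta)=\Phi(p_\infty)=p_\infty$. Let
$\cZ_L=\K_1\cup\dots\cup\K_L$, and suppose $\nn{\cZ_L}_\beta\le1$. Lemmas~\ref{lem:entropy}
and~\ref{lem:layer}(i) give $\nn{\cE(\cZ_L)}_\beta\le C(d,r)$. Treating the first layer and the two node
types as in the proof of Theorem~\ref{thm:depth}, we obtain
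\[
\nn{\cZ_{L+1}}_\beta\le C_1(B+B^d),
\]
where $C_1$ depends only on $d$ and $r$. The same bound holds for $\cZ_1$ unconditionally. Choose $B_0$
with $C_1(B_0+B_0^d)\le1$. For $B\le B_0$, induction gives $\nn{\cZ_L}_\beta\le1$ for all $L$, and
monotone convergence gives $\nn{\K_\infty}_\beta\le1$. The upper bound follows from
Lemmas~\ref{lem:entropy} and~\ref{lem:ls}. For the lower bound, apply Theorem~\ref{thm:depth} at each
fixed depth and use $p_L\to p_\infty$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Barron(1994)]{barron94}
A.~R. Barron. Approximation and estimation bounds for artificial neural networks.
\emph{Machine Learning} 14, 1994.

\bibitem[Barron and Klusowski(2018)]{bk18}
A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning
networks. arXiv:1809.03090, 2018.

\bibitem[Bony(1981)]{bony81}
J.-M. Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees
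partielles non lin\'eaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 14, 1981.

\bibitem[Carl et~al.(1999)]{ckp99}
B.~Carl, I.~Kyrezi and A.~Pajor. Metric entropy of convex hulls in Banach spaces.
\emph{J. London Math. Soc.} 60, 1999.

\bibitem[de~Boor and Fix(1973)]{df73}
C.~de~Boor and G.~J. Fix. Spline approximation by quasiinterpolants. \emph{J. Approx. Theory} 8, 1973.

\bibitem[E and Wojtowytsch(2020)]{ew20}
W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks.
\emph{CSIAM Trans. Appl. Math.} 1, 2020.

\bibitem[Gin\'e and Zinn(1991)]{gz91}
E.~Gin\'e and J.~Zinn. Gaussian characterization of uniform Donsker classes of functions.
\emph{Ann. Probab.} 19, 1991.

\bibitem[Golowich et~al.(2018)]{grs18}
N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks.
\emph{COLT}, 2018.

\bibitem[Horowitz and Mammen(2007)]{hm07}
J.~L. Horowitz and E.~Mammen. Rate-optimal estimation for a general class of nonparametric regression
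models with unknown link functions. \emph{Ann. Statist.} 35, 2007.

\bibitem[Huang et~al.(2026)]{huang26}
S.~Huang, L.~Fiorito, L.~Rosasco and T.~Poggio. Learning sparse compositional functions with
norm-constrained neural networks. arXiv:2605.25608, 2026.

\bibitem[Kohler and Langer(2021)]{kl21}
M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression
estimates. \emph{Ann. Statist.} 49, 2021.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt59}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in
function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem[Ledoux and Talagrand(1991)]{lt91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liang et~al.(2015)]{lrs15}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset
Rademacher complexity. \emph{COLT}, 2015.

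\bibitem[Liu, Chatzi and Lai(2025)]{lcl25}
W.~Liu, E.~Chatzi and Z.~Lai. On the rate of convergence of Kolmogorov--Arnold network regression
estimators. arXiv:2509.19830, 2025.

\bibitem[Liu et~al.(2024)]{kan24}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou and M.~Tegmark.
KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.

\bibitem[Makovoz(1996)]{mak96}
Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory} 85, 1996.

\bibitem[Meyer(1981)]{meyer81}
Y.~Meyer. Remarques sur un th\'eor\`eme de J.-M. Bony. \emph{Rend. Circ. Mat. Palermo}, Suppl.~1, 1981.

\bibitem[Ni et~al.(2026)]{ni26}
Y.~Ni, Y.~Guo, J.~Luo, W.~Wu and L.~Huang. Kolmogorov--Arnold networks: curse of dimensionality and
structural bias. arXiv:2610.21480, 2026.

\bibitem[Ongie et~al.(2020)]{owss20}
G.~Ongie, R.~Willett, D.~Soudry and N.~Srebro. A function space view of bounded norm infinite width
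ReLU nets: the multivariate case. \emph{ICLR}, 2020.

\bibitem[Parhi and Nowak(2023)]{pn23}
R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks.
\emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem[Schmidt-Hieber(2020)]{sh20}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function.
\emph{Ann. Statist.} 48, 2020.

\bibitem[Siegel and Xu(2024)]{sx24}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of
shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.

\bibitem[Stone(1982)]{stone82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression.
\emph{Ann. Statist.} 10, 1982.

\bibitem[Telgarsky(2016)]{tel16}
M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem[Tsybakov(2009)]{tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

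\bibitem[Vitushkin(1954)]{vit54}
A.~G. Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR} 95, 1954.

\bibitem[Yang and Zhou(2023)]{yz23}
Y.~Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and
applications to nonparametric regression. arXiv:2304.01561, 2023.

\bibitem[Zhang and Zhou(2025)]{zz25}
X.~Zhang and H.~Zhou. Generalization bounds and model complexity for Kolmogorov--Arnold networks.
\emph{ICLR}, 2025.

\end{thebibliography}
\end{document}
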